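# Hardness of Approximation for Knapsack via Threshold Circuits, and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that if knapsack can be approximated in polynomial time with ratio $1+1/n^{\omega(1)}$, then satisfiability of depth-two threshold circuits with $k$ variables, size $m$ and top weights at most $m$ can be decided in time $2^{o(k)}m^{O(1)}$. This strengthens a theorem of Buhrman, Loff and Torenvliet, which reaches circuits of barely superlinear size. For quasi-polynomially small errors we obtain an equivalence. Partition can be approximated in polynomial time with ratio $1+2^{-(\log n)^c}$ for every $c$ if and only if the same satisfiability problem can be solved in time $2^{O(k^\gamma)}m^{O(1)}$ for every $\gamma>0$. The equivalence also holds for knapsack when the capacity may be exceeded by the approximation ratio.

**Keywords** Knapsack · Subset-sum · Partition · Threshold circuits · Satisfiability · Hardness of approximation

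## 1 Introduction

The FPTAS for knapsack reaches any inverse-polynomial error in polynomial time. Whether polynomial time permits a smaller error is open. Buhrman, Loff and Torenvliet [7, Theorem 1] proved that ratio $1+1/n^{\omega(1)}$ would give a $2^{o(k)}$-time satisfiability algorithm for $k$-variable fan-in-2 circuits of some size $\omega(k)$. Their reduction spends a few bits of precision on each gate, and this limits the size of the circuits.

We give a reduction whose precision depends only logarithmically on the number of gates. It applies to depth-two threshold circuits, with bottom weights written in binary and top weights in unary (see Section 2.1).

**Theorem 1** *Suppose that knapsack, or just partition, can be approximated in polynomial time with ratio $1+1/n^{\omega(1)}$. Then satisfiability of depth-two threshold circuits with $k$ variables and size $m$ can be decided in time $2^{o(k)}m^{O(1)}$. For some $S(k)=\omega(k)$, this remains true when the threshold gates may also read the gates of a fan-in-2 circuit of size $S(k)$.*

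The last sentence recovers the theorem of [7]. The new cases include circuits of size $2^{o(k)}$, and in particular CNF-SAT and Max-SAT with clauses of any width, and 0–1 integer programs with subexponentially many constraints. Under the same hypothesis we get time $2^{o(k)}$ for De Morgan formulas of size $k^3/\log^7k$, where [7] reaches size $\omega(k)$. With randomization, the top weights may be written in binary too.

Abboud et al. [1] showed that the Strong Exponential-Time Hypothesis excludes time $2^{o(n)}t^{1-\delta}$ for subset-sum with target $t$. Bringmann, Dürr and Węgrzycki [5] extended such bounds to packing and scheduling. These reductions start from sparse formulas of bounded width. The one in [1] determines the constant in the exponent, which ours does not.

The starting point of the reduction now matters, because subexponential algorithms for 3SAT were reported in late 2026 (see [15, 17]). We do not use them. If they are correct, however, then the hypotheses of [1, 5] fail and the conclusion of [7] holds outright. One older argument survives: Clique reduces to $k$-SUM on short numbers [2], so by padding the hypothesis of Theorem 1 implies $\mathsf{FPT}=\mathsf{W}[1]$. Already the CNF case of our conclusion implies this collapse [15, Proposition A.1], and to our knowledge it is not known to follow from it.

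Our second theorem shows that, at a finer precision, depth-two threshold circuits capture the difficulty of approximation exactly. A *weak* approximation with ratio $1+\varepsilon$ may exceed the capacity by a factor $1+\varepsilon$.

**Theorem 2** *The following are equivalent.*

1. *For every $c$, partition can be approximated in polynomial time with ratio $1+2^{-(\log n)^c}$.*
2. *For every $c$, knapsack can be weakly approximated in polynomial time with ratio $1+2^{-(\log n)^c}$.*
3. *For every $\gamma>0$, satisfiability of depth-two threshold circuits with $k$ variables and size $m$ can be decided in time $2^{O(k^\gamma)}m^{O(1)}$.*

The converse direction rests on a deterministic reduction from subset-sum, with $n$ numbers of $b$ bits, to a depth-two threshold circuit with only $(b+\log n)^{O(1)}$ variables. A satisfying assignment is thus a short certificate of the kind that Włodarczyk [21] asked about. What Theorem 2 needs beyond shortness is that the certificate can be checked in depth two. The closest earlier converse we know derives a $t^{o(1)}n^{O(1)}$-time algorithm for subset-sum from the failure of the Primal Pathwidth ETH [19, Theorem 10]. That condition is sufficient but is not known to be necessary.

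We do not obtain a converse at the precision of Theorem 1, or for knapsack with a strict capacity and arbitrarily long weights.

Section 2 fixes notation, and Section 3 relates approximation to exact solution. We reduce circuits to subset-sum in Section 4, and subset-sum to circuits in Section 5.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $e(z)=\exp(2\pi\sqrt{-1}\,z)$, and $[\![P]\!]$ for the truth value of $P$. Logarithms are binary. Algorithms are deterministic unless stated otherwise. The $\omega(1)$ in Theorem 1 is understood effectively: it is bounded below by a non-decreasing unbounded function computable in polynomial time. (Without this convention, the proof gives time $2^{\delta k}m^{O(1)}$ for each fixed $\delta>0$.)

### 2.1 Threshold Circuits

A *threshold gate* is a function $[\![w_0+\sum_iw_ix_i\ge0]\!]$ with integer weights. For $m\ge\max(k,2)$, a *depth-two threshold circuit of size $m$* on $x\in\{0,1\}^k$ is
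$$C(x)=\Big[\!\!\Big[\,v_0+\sum_{j=1}^mv_jT_j(x)\ge0\,\Big]\!\!\Big].$$
Here the $v_j$ are integers with $|v_j|\le m$, and the $T_j$ are threshold gates whose weights have absolute value below $2^m$.

### 2.2 Knapsack and Its Relatives

A knapsack instance has $n$ items with non-negative integer weights and values, and a capacity $W$. Let $\mathrm{OPT}(W)$ be the largest value of a set of weight at most $W$. An *approximation with ratio $1+\varepsilon$* is a number $\mu$ with
$$\mathrm{OPT}(W)/(1+\varepsilon)\le\mu\le\mathrm{OPT}(W).$$
For a *weak* approximation the upper bound is $\mathrm{OPT}((1+\varepsilon)W)$. *Partition* is the case in which values equal weights and $W$ is half the total weight.

The problem $\mathrm{SS}(n,b)$ asks whether a list of at most $n$ non-negative integers below $2^b$ has a sublist with a given sum $t$.

**Observation 1** *A system of $d$ linear equations in $n$ Boolean variables, with integer coefficients and right-hand sides of absolute value at most $H$, reduces in polynomial time to $\mathrm{SS}(n,O(d\log(2nH)))$.*

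Indeed, multiply equation $l$ by $((n+2)H)^l$ and add. Each residual is smaller than $(n+2)H$ in absolute value, so the resulting equation is equivalent to the system. Then complement the variables that have negative coefficients.

### 2.3 Exponential Sums and Ridge Sums

Both of our reductions pass through the following two kinds of expression.

**Definition 1** An *exponential sum of size $M$* is an expression $P(x)=\sum_{j=1}^M\alpha_je(\langle\phi_j,x\rangle)$ in at most $M$ variables, with rational vectors $\phi_j$ and complex $|\alpha_j|\le1$. A sum on $\{0,1\}^k$ *has a gap* if $|\mathrm{Re}\,P(x)|\ge1/3$ for all $x$. It is *satisfiable* if $\mathrm{Re}\,P(x)>0$ for some $x$.

Our coefficients will be explicit expressions in rationals and roots of unity, and can be evaluated to any required precision in polynomial time. Sizes add under sums and multiply under products, and a scalar $\alpha$ costs a factor $\lceil|\alpha|\rceil$. A Boolean function of $s$ variables has an expansion with $2^s$ terms, namely its Walsh expansion.

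**Definition 2** A *ridge sum of size $H$* is an expression $R(c)=\sum_{j=1}^Hg_j(\langle u_j,c\rangle)$. Here $c,u_j\in\{0,\dots,H\}^d$ with $d\le H$, and each $g_j:\{0,\dots,H^3\}\to\{-H,\dots,H\}$ is given by a table.

**Observation 2** *From an exponential sum $P$ of size $M$ in $d$ variables, we can compute in polynomial time a positive integer $K$ and a ridge sum $R$ such that $|R(c)/K-\mathrm{Re}\,P(c)|\le1/8$ on $\{0,\dots,M\}^d$. Both $K$ and the size of $R$ are $M^{O(1)}$.*

To see this, let $H=128M^3$ and $K=16M$. Reduce $\phi_j$ modulo 1 and round it down to $u_j/H$. This changes term $j$ by at most $2\pi M^2/H<1/(16M)$. Now let $g_j(y)$ be an integer within 1 of $K\,\mathrm{Re}(\alpha_je(y/H))$.

## 3 Approximation Versus Exact Solution

The reductions in this section are standard (cf. [7, Section 3.1] and [18]). We record the parameters we need.

**Theorem 3**

1. *For $\varepsilon\le1/4$, approximating partition with ratio $1+5\varepsilon$ reduces in polynomial time to weakly approximating it with ratio $1+\varepsilon$.*
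2. *For $\varepsilon\le1/4$, weakly approximating $n$-item knapsack with ratio $1+\varepsilon$ reduces in polynomial time to calls to $\mathrm{SS}(n+O(\log\frac n\varepsilon),O(\log\frac n\varepsilon))$.*
3. *For every $N\ge n+2$, $\mathrm{SS}(n,b)$ reduces in time $(Nb)^{O(1)}$ to weakly approximating an $N$-item partition instance with ratio $1+2^{-b-2}N^{-2}$.*

*Proof* (1) A set with weight in $(W,(1+\varepsilon)W]$ has a complement with weight in $[(1-\varepsilon)W,W)$. Hence $\mathrm{OPT}(W)\ge\frac{1-\varepsilon}{1+\varepsilon}\mathrm{OPT}((1+\varepsilon)W)$. Multiplying a weak approximation by $\frac{1-\varepsilon}{1+\varepsilon}$ therefore gives ratio $(1+\varepsilon)^2/(1-\varepsilon)\le1+5\varepsilon$.

(2) Discard the items heavier than $W$. Let $V\le\mathrm{OPT}(W)$ be the largest remaining value; we may assume $V,W>0$. With $K=\lceil2n/\varepsilon\rceil$, replace each weight $w$ by $\lfloor wK/W\rfloor$, each value $v$ by $\lfloor vK/V\rfloor$, and the capacity by $K$. Find the new optimum $V'$ by binary search. Each test consists of two inequalities, which binary slack variables and Observation 1 turn into subset-sum.

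A feasible set of the new instance has true weight at most $(K+n)W/K\le(1+\varepsilon)W$. Thus $\mu=V'V/K$ satisfies $(1-\varepsilon/2)\mathrm{OPT}(W)\le\mu\le\mathrm{OPT}((1+\varepsilon)W)$, which suffices.

(3) Multiply the numbers and the target by $N$, and append ones until there are $N-2$ numbers. This preserves the answer. Let $t$ be the new target and $\Sigma\le N^22^b$ the new total; we may assume $0<t\le\Sigma$. Append $\Sigma+t$ and $2\Sigma-t$.

A set of weight $W=2\Sigma$ must contain exactly one of these two numbers, so such a set exists precisely when $t$ is a subset sum. At the stated ratio, a weak approximation is at least $W-1/2$ in this case and at most $W-1$ otherwise. □

## 4 Hardness of Approximation

### 4.1 From Circuits to Exponential Sums

We first combine two known devices. One is the decomposition of a threshold gate into linear equations, due to Hansen and Podolskii [13]. The other is testing modulo small primes, as in [12].

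**Theorem 4** *Let $T$ be a threshold gate with $k\le m$ variables and weights below $2^m$ in absolute value. In time $(m/\eta)^{O(1)}$ we can compute an exponential sum that is within $\eta$ of $T$ on $\{0,1\}^k$.*

*Proof* Let $T=[\![\ell\ge0]\!]$. Obtain $\ell_r$ from $\ell$ by replacing every weight $w$, including $w_0$, by $\lfloor w/2^r\rfloor$. On Boolean inputs, $0\le\ell_r-2\ell_{r+1}\le k+1$ and $\ell_m\le0$. In particular $\ell_{r+1}\ge0$ implies $\ell_r\ge0$. Telescoping gives
$$T=[\![\ell_m=0]\!]+\sum_{r=0}^{m-1}\ \sum_{u=0}^{k}\ \sum_{v=-k}^{-1}[\![\ell_r-u=0]\!]\,[\![\ell_{r+1}-v=0]\!].\tag{1}$$

Each affine form $\ell'$ in (1) has absolute value at most $2^{2m+2}$, so a nonzero value has at most $2m+2$ prime divisors. Average the function
$$[\![p\mid\ell'(x)]\!]=\frac1p\sum_{j=0}^{p-1}e(j\ell'(x)/p)$$
over the first $L$ primes $p$. The result lies in $[0,1]$ and is within $(2m+2)/L$ of $[\![\ell'=0]\!]$. Substitute these averages into (1), with $L$ a large enough polynomial in $m/\eta$. □

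### 4.2 From Exponential Sums to Subset-Sum

**Theorem 5** *Let $P$ be an exponential sum of size $M$ on $\{0,1\}^k$ that has a gap, and let $2\le\lambda\le M$ be an integer. In time $(M2^{k/\lambda})^{O(1)}$ we can compute an instance of*
$$\mathrm{SS}\big((M2^{k/\lambda})^{O(1)},\ O(k\log\lambda+\log M)\big)$$
*that has a solution if and only if $P$ is satisfiable.*

*Proof* We first pack the bits of $x$ into a few integers. We then evaluate all the terms of $P$ using only three equations per integer, and one more equation overall.

Let $Q=2\lambda^2$ and $X=\sum_{i=1}^kx_iQ^{i-1}$.

**Claim 1** Given $\phi\in\mathbb Q^k$ and $0<\eta<1$, we can compute a sum of at most $8^{k/\lambda}/\eta$ terms $\alpha\,e(\beta X)$, with $|\alpha|\le1$, that is within $\eta$ of $e(\langle\phi,x\rangle)$ on $\{0,1\}^k$. The time per term is polynomial.

For $\omega\in\{0,1\}^k$, set $\beta_{k+1}=0$ and proceed for $i=k,\dots,1$ as follows. Among the $Q$ equally spaced solutions of $Q\gamma\equiv\beta_{i+1}\pmod1$, let $\gamma_i$ be the one nearest to $\phi_i$ modulo 1, with a fixed rule for ties. Put
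$$\beta_i=\gamma_i+\frac{\omega_i}2,\qquad\mu_i=\frac{1+(-1)^{\omega_i}e(\phi_i-\gamma_i)}2.$$
Since $Q$ is even, $Q\beta_i\equiv\beta_{i+1}$. Therefore $\prod_ie(\beta_ix_i)=e(\beta_1X)$.

The number $\gamma_i$ depends only on $\omega_{i+1},\dots,\omega_k$. With these fixed, checking $x_i=0$ and $x_i=1$ shows that $\sum_{\omega_i}\mu_ie(\beta_ix_i)=e(\phi_ix_i)$. Summing over $\omega_1$, then over $\omega_2$, and so on, we get
$$e(\langle\phi,x\rangle)=\sum_\omega\Big(\prod_i\mu_i\Big)e(\beta_1X).$$

Always $|\mu_i|\le1$, and $|\mu_i|\le\pi/(2Q)\le\lambda^{-2}$ when $\omega_i=1$. So the coefficient of $\omega$ has absolute value at most $\lambda^{-2|\omega|}$, where $|\omega|$ is the number of ones.

Let $Z=\sum_\omega\lambda^{-|\omega|}=(1+1/\lambda)^k$, and keep the terms with $\lambda^{-|\omega|}\ge\eta/Z$. There are at most $Z^2/\eta\le8^{k/\lambda}/\eta$ of them. The others contribute at most $(\eta/Z)\sum_\omega\lambda^{-|\omega|}=\eta$. This proves the claim.

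Apply Claim 1 to each term of $P$ with $\eta=1/(8M)$. We obtain a sum in $X$ that is within $1/8$ of $P$ and has size at most $M'=8M^2\,2^{\lceil3k/\lambda\rceil}$. Note that $M'\ge Q$.

Cut $x$ into $d=\lceil k/s\rceil$ blocks of at most $s=\lfloor\log M'/\log Q\rfloor$ consecutive bits. Let $c_l<M'$ be the number whose base-$Q$ digits are block $l$, and let $D_l$ be its set of possible values. Then $X=\sum_lQ^{(l-1)s}c_l$, so our sum is an exponential sum in $c\in D_1\times\dots\times D_d$.

Observation 2 gives a ridge sum $R(c)=\sum_jg_j(\langle u_j,c\rangle)$ of size $H=(M')^{O(1)}$. The total error is at most $1/4<1/3$, so $R(c)\ge0$ exactly when $\mathrm{Re}\,P(x)>0$. Moreover,
$$d\log H=O(k\log Q+\log M')=O(k\log\lambda+\log M).$$
By Observation 1, the theorem now follows from the next claim.

**Claim 2** In time $H^{O(1)}$ we can compute $3d+1$ linear equations in Boolean variables, with integer coefficients and right-hand sides bounded by $H^{O(1)}$, that are solvable if and only if $R(c)\ge0$ for some $c\in D_1\times\dots\times D_d$.

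Put
$$A=\sum_ju_ju_j^{\mathsf T},\qquad\Lambda=4H^2,\qquad G_j(y)=\Lambda y^2-g_j(y),\qquad\Delta_{j,\tau}=G_j(\tau)-G_j(\tau-1).$$
There are three kinds of variables:

- $Y_{j,\tau}$, for $j\in[H]$ and $\tau\in[H^3]$;
- $C_{l,\xi,\zeta}$, for $l\in[d]$, $\xi\in D_l$ and $0\le\zeta\le H^5$;
- slack bits $U_i$, for $0\le i\le\lceil2\log H\rceil$.

The table gives their coefficients. Each of the columns (I)–(III) stands for $d$ equations, and $\mathbf e_l$ is the $l$-th unit vector.

| | (I) | (II) | (III) | (IV) |
|---|---|---|---|---|
| $Y_{j,\tau}$ | $0$ | $0$ | $u_j$ | $\Delta_{j,\tau}$ |
| $C_{l,\xi,\zeta}$ | $\mathbf e_l$ | $\xi A\mathbf e_l-\zeta\mathbf e_l$ | $-\zeta\mathbf e_l$ | $-\Lambda\xi\zeta$ |
| $U_i$ | $0$ | $0$ | $0$ | $2^i$ |
| right-hand side | $(1,\dots,1)$ | $0$ | $0$ | $-\sum_jG_j(0)$ |

Suppose that (I)–(III) hold. By (I), exactly one variable $C_{l,c_l,z_l}$ is chosen for each $l$, and this defines vectors $c$ and $z$. Let $y_j=\sum_\tau Y_{j,\tau}$. Equations (II) and (III) say that $z=Ac=\sum_jy_ju_j$. Hence
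$$\sum_j(y_j-\langle u_j,c\rangle)^2=\sum_jy_j^2-2\langle z,c\rangle+\langle Ac,c\rangle=\sum_jy_j^2-\langle z,c\rangle.\tag{2}$$

The increments satisfy $\Delta_{j,\tau+1}-\Delta_{j,\tau}\ge2\Lambda-4H\ge\Lambda$. It follows that
$$\sum_{j,\tau}\Delta_{j,\tau}Y_{j,\tau}=\sum_j\big(G_j(y_j)-G_j(0)\big)+\Gamma,$$
where $\Gamma=0$ if $Y_{j,\tau}=[\![\tau\le y_j]\!]$ for all $j$ and $\tau$, and $\Gamma\ge\Lambda$ otherwise. Using (2), equation (IV) becomes
$$\Lambda\sum_j(y_j-\langle u_j,c\rangle)^2+\Gamma+\sum_i2^iU_i=\sum_jg_j(y_j).\tag{3}$$
The right side is at most $H^2<\Lambda$. So (3) forces $y_j=\langle u_j,c\rangle$ for every $j$, and then it gives $R(c)\ge0$.

Conversely, suppose $R(c)\ge0$. Take $z=Ac$, whose entries lie in $[0,H^5]$, and set $Y_{j,\tau}=[\![\tau\le\langle u_j,c\rangle]\!]$. Let the slack bits spell $R(c)$. Then (I)–(III) and (3) hold. □

The use of squares to enforce many equalities at once goes back to Behrend [3], and it enters [1] through average-free sets. A related duality between two-layer networks and zonotopes is used for $\mathsf W[1]$-hardness in [11].

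### 4.3 Consequences for Knapsack

**Corollary 1** *Consider the satisfiability problem for exponential sums of size $M$ on $\{0,1\}^k$ that have a gap.*

1. *If partition can be weakly approximated in polynomial time with ratio $1+1/n^{\omega(1)}$, this problem can be solved in time $2^{o(k)}M^{O(1)}$.*
2. *If the ratio is $1+2^{-(\log n)^c}$ with $c>1$, it can be solved in time $2^{O((k\log k)^{1/c})}M^{O(1)}$.*

*Proof* We may assume that $k$ is large. Let Theorem 5 produce an instance of $\mathrm{SS}(n,b)$, and apply Theorem 3(3). It remains to choose $\lambda$ and $N$.

(1) Let the ratio be $1+n^{-f(n)}$, with $f$ non-decreasing and unbounded. Put
$$g=\min\big(k,f(2^{\lceil\sqrt k\rceil})\big),\qquad\lambda=\lceil\sqrt g\rceil,\qquad N=\max\big(n+2,\ M2^{\lceil2k/\lambda\rceil}\big).$$
Then $N\ge2^{\lceil\sqrt k\rceil}$, so $f(N)\ge g$. Also $b=O(\lambda\log\lambda\cdot\log N)=o(g\log N)$. Hence $N^{-f(N)}\le2^{-b-2}N^{-2}$, as required. The running time is $(M2^{k/\lambda})^{O(1)}$, and $\lambda\to\infty$.

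(2) Take $\lambda=k$, so that $n=M^{O(1)}$ and $b=O(k\log k+\log M)$. The condition $(\log N)^c\ge b+2+2\log N$ can be met with $\log N=O(b^{1/c}+\log M)$. □

*Proof of Theorem 1* By Theorem 4, we can approximate $\frac12+v_0+\sum_jv_jT_j$ within $1/8$ by an exponential sum of size $m^{O(1)}$. This sum has a gap, and it is satisfiable exactly when the circuit is. Corollary 1 then gives time $2^{k/g(k)}m^{O(1)}$ for some non-decreasing unbounded $g(k)\le k$.

Now let the circuit also read $S$ gates of fan-in 2. Introduce a variable for each of these gates, and express their correctness by $r\le4S$ clauses. Each clause is a threshold gate. Give it top weight $m^2+m+1$, and subtract $r(m^2+m+1)$ from $v_0$. The new circuit accepts exactly when all clauses hold and the old top gate accepts. It has $k+S$ variables and size $(m+S)^{O(1)}$. Taking $S=\lfloor k\sqrt{g(k)}\rfloor$ keeps the time at $2^{o(k)}m^{O(1)}$. □

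Large top weights can be removed with random primes, following an idea of Chen [8].

**Corollary 2** *Under the hypothesis of Theorem 1, a bounded-error randomized algorithm achieves time $2^{o(k)}m^{O(1)}$ even if the top weights satisfy only $|v_j|<2^m$.*

*Proof* By (1), applied to the top gate, the circuit accepts if and only if one of at most $m^4$ systems holds. Each system consists of at most two linear equations in $T_1,\dots,T_m$.

Draw $\lceil k/\log m\rceil+6$ primes independently from the first $m(2m+2)$ primes. A system violated by a fixed $x$ holds modulo all of them with probability at most $2^{-k}m^{-6}$. So with probability at least $3/4$, this happens for no system and no $x$.

Treat each system separately. For each equation and each chosen prime $p$, reduce the coefficients into $[0,p)$, and subtract $p$ times a quotient written in $\lceil\log(m+1)\rceil$ new variables. Let $E$ be the sum of the squares of the resulting residuals. It is a quadratic polynomial in the $T_j$ and $O(k+\log m)$ new variables, with integer coefficients bounded by $m^{O(1)}$. Approximate $\frac12-E$ within $1/8$ using Theorem 4, and apply Corollary 1. □

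**Corollary 3** *Under the hypothesis of Theorem 1, satisfiability of De Morgan formulas with $k$ variables and at most $k^3/\log^7k$ leaves can be decided in time $2^{o(k)}$.*

*Proof* Let $s=\lceil k^2/\log^7k\rceil$. Repeatedly replace a minimal subformula with at least $s$ leaves by a fresh variable. Such a subformula has fewer than $2s$ leaves, and there are $O(k)$ replacements. Require each fresh variable to equal its subformula, and the remaining formula to be true. This gives $r=O(k)$ conditions on $O(k)$ variables, each a De Morgan formula with $O(s)$ leaves.

We use the following result of Kabanets et al. [14, Lemma 43]. For a De Morgan formula of size $s$, a pointwise $\eta$-approximating real polynomial of degree $D=O(\sqrt s\log s\log\frac1\eta)$ can be computed in time $s^{O(D)}$.

Take $\eta=1/(8r)$, so that $s^{O(D)}=2^{o(k)}$. The Walsh expansion of each polynomial has $s^{O(D)}$ terms, with coefficients at most 2 in absolute value. Add the $r$ polynomials and subtract $r-\frac12$. The result is an exponential sum of size $2^{o(k)}$ that has a gap and is satisfiable exactly when the formula is. Apply Corollary 1. □

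## 5 A Converse

Fix an instance $a_1,\dots,a_n,t$ of $\mathrm{SS}(n,b)$. Put $B=b+\lceil\log n\rceil+2$ and $q=2^B$, so that $\sum_ia_i<q$. We may assume $0\le t<q$.

For a function $F(a)=\sum_{\theta\in\mathbb Z_q}\hat F(\theta)e(\theta a/q)$ on $\mathbb Z_q$, let $\|F\|_A=\sum_\theta|\hat F(\theta)|$.

### 5.1 The Structure of the First Solution

We show that, on each of a few intervals of indices, membership in the lexicographically first solution is approximately a function of $a_i$ with small norm.

**Theorem 6** *Suppose the instance has a solution, and let $I\subseteq[n]$ be the solution that minimizes $\sum_{i\in I}2^i$. For $0<\eta\le1$, we can partition $[n]$ into $O(B^{11}/\eta^4)$ intervals so that each interval $J$ has a function $F_J:\mathbb Z_q\to[0,1]$ with*
$$\|F_J\|_A\le B/2\qquad\text{and}\qquad\big|F_J(a_i)-[\![i\in I]\!]\big|\le\eta\quad\text{for all }i\in J.$$

*Proof* Let $\tilde a_i=a_i$ for $i\in I$ and $\tilde a_i=-a_i$ otherwise. Call $Z\subseteq[n]$ a *zero-sum set* if $\sum_{i\in Z}\tilde a_i=0$ in $\mathbb Z_q$. By the choice of $q$, the sum then vanishes over the integers, so $I\triangle Z$ is also a solution. The minimality of $I$ implies:

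$$\text{no nonempty zero-sum set has its largest element in }I.\tag{4}$$

Singleton intervals can use a constant $F_J$. In the first two claims we split off a few singletons, so that the remaining intervals have no short relations involving $I$.

**Claim 3** After removing at most $B$ indices, none of the intervals between them contains a zero-sum set that meets $I$.

Scan $[n]$ from left to right. Close the current interval as soon as it contains a zero-sum set meeting $I$, and remove its last index. Suppose $L$ intervals are closed. In the $l$-th, choose such a set $Z_l$ and an index $i_l\in Z_l\cap I$.

If $L>B$, two distinct subsets of $\{i_1,\dots,i_L\}$ have the same $\tilde a$-sum modulo $q$. Thus $\sum_l\epsilon_l\tilde a_{i_l}=0$ for some nonzero $\epsilon\in\{-1,0,1\}^L$. We may assume that the last nonzero entry of $\epsilon$ is $1$. The set $Z_l\setminus\{i_l\}$ has sum $-\tilde a_{i_l}$, so
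$$\{i_l:\epsilon_l=1\}\ \cup\bigcup_{l:\,\epsilon_l=-1}(Z_l\setminus\{i_l\})$$
is a zero-sum set. Its largest element lies in $I$, contradicting (4). This proves the claim.

Put $r=\lceil B^2/\eta\rceil$ and $h=2r+1$. A *short relation* in an interval $J$ is a vector $\nu\in\mathbb Z_{\ge0}^J$ whose support meets $I$, with $\sum_i\nu_i\le h$ and $\sum_i\nu_i\tilde a_i=0$ in $\mathbb Z_q$. Unlike a zero-sum set, it may use an item several times.

**Claim 4** If $J$ contains no zero-sum set meeting $I$, then some set of at most $2h^4B^2$ indices meets the support of every short relation in $J$.

We use the sunflower lemma [9]: among more than $s!(h-1)^s$ distinct sets of size $s$, there are $h$ whose pairwise intersections all coincide. Its use for finding disjoint sets with equal sums is due to Erdős and Sárközy [10].

Take a maximal family $\nu^1,\dots,\nu^L$ of short relations with disjoint supports. It suffices to show $L<2hs^2$ for $s=hB$, since the union of the supports then has the required size. Suppose otherwise.

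For $p\in[h]$, let $V_{j,p}=\{i:\nu_i^j\ge p\}$. Define $u^j\in\mathbb Z_q^h$ by $u^j_p=\sum_{i\in V_{j,p}}\tilde a_i$. The coordinates of each $u^j$ add up to zero. Since
$$\binom Ls\ge(2hs)^s=q^h(hs)^s,$$
at least $(hs)^s$ subsets of $[L]$ of size $s$ have the same sum of vectors $u^j$. Take a sunflower among them and delete its core. This leaves disjoint nonempty sets $P_1,\dots,P_h\subseteq[L]$ with a common vector sum $u$.

Now consider $\bigcup_p\bigcup_{j\in P_p}V_{j,p}$. The union is disjoint, and its $\tilde a$-sum is $\sum_pu_p=0$. It contains the whole support of $\nu^j$ for each $j\in P_1$, so it meets $I$. This contradiction proves the claim.

Make all indices removed in Claims 3 and 4 into singletons. We now have $O(B^3h^4)=O(B^{11}/\eta^4)$ intervals. Each is a singleton or has no short relation. Fix an interval $J$ of the latter kind.

Form the digraph on $\mathbb Z_q$ with an arc $y\to y+\tilde a_i$, labelled $i$, for all $y\in\mathbb Z_q$ and $i\in J$. Call $\pi:\mathbb Z_q\to\{0,\dots,q-1\}$ a *ranking* if, whenever $\pi(y)=\pi(y')$, there is a walk of length at most $2r$ from $y$ to $y'$. An arc is *backward* if $\pi$ strictly decreases along it. Let $\beta_i(\pi)$ be the fraction of the $q$ arcs labelled $i$ that are backward.

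**Claim 5** There is a distribution on rankings with $\mathbb E_\pi\,\beta_i(\pi)\le\eta$ for every $i\in J$.

This is the region-growing argument for digraphs [16, 20], in the form used for low-diameter decompositions [4]. By the minimax theorem, it suffices to find, for each probability vector $(p_i)_{i\in J}$, one ranking with $\sum_ip_i\beta_i(\pi)\le\eta$. Give weight $p_i$ to the arcs labelled $i$. Every vertex then has incoming weight 1 and outgoing weight 1.

We split a set $U$, initially $\mathbb Z_q$, into an ordered list of classes. All balls are taken in the digraph induced on $U$. Suppose every out-ball and every in-ball of radius $r$ has more than $|U|/2$ vertices. Then each out-ball meets each in-ball, so all distances in $U$ are at most $2r$. We make $U$ a single class.

Otherwise there are concentric balls $X_0\subseteq\dots\subseteq X_r$, all out-balls or all in-balls, with $|X_0|=1$ and $|X_r|\le|U|/2$. For some $j<r$,
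$$|X_{j+1}|\le2^{B/r}|X_j|\le(1+B/r)|X_j|.$$
Place $X_j$ after $U\setminus X_j$ if these are out-balls, and before it if they are in-balls. Then recurse on both parts.

The backward arcs between the two parts all end in $X_{j+1}\setminus X_j$ in the first case, and all start there in the second. Their weight is therefore at most $(B/r)|X_j|$. Charge $B/r$ to each vertex of $X_j$. A vertex is charged at most $B$ times, because its set at least halves each time. So the total backward weight is at most $qB^2/r\le\eta q$. Numbering the classes in order gives the ranking, and proves the claim.

For a ranking $\pi$, define
$$F_\pi(a)=\Pr_{y\in\mathbb Z_q}\big[\pi(y+a)>\pi(y)\big].$$

If $i\in J\setminus I$, then the arcs labelled $i$ go from $y+a_i$ to $y$. Hence $F_\pi(a_i)=\beta_i(\pi)$.

If $i\in J\cap I$, then no arc labelled $i$ joins two vertices of equal rank. Such an arc would lie on a closed walk of length at most $2r+1=h$, whose labels would form a short relation. Hence $F_\pi(a_i)=1-\beta_i(\pi)$.

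By Claim 5, $F_J=\mathbb E_\pi F_\pi$ has the required values. It remains to bound $\|F_\pi\|_A$.

For a binary string $\sigma$, let $f_\sigma$ be the indicator of those $y$ for which the $B$-bit expansion of $\pi(y)$ begins with $\sigma$. Comparing ranks at their first differing bit gives
$$F_\pi(a)=\sum_{|\sigma|<B}\mathbb E_y\,f_{\sigma1}(y+a)f_{\sigma0}(y).$$
The term for $\sigma$ has Fourier coefficients $\hat f_{\sigma1}(\theta)\overline{\hat f_{\sigma0}(\theta)}$. By Cauchy–Schwarz and Parseval, its norm is at most $\sqrt{\mathbb Ef_{\sigma1}\,\mathbb Ef_{\sigma0}}\le\frac12\mathbb Ef_\sigma$. For each of the $B$ lengths of $\sigma$, these bounds add up to $1/2$. Thus $\|F_\pi\|_A\le B/2$, and the same holds for the average $F_J$. □

### 5.2 From Subset-Sum to Circuits

The reduction does not have to find the intervals or the functions of Theorem 6. Their descriptions will be the input of the circuit.

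**Theorem 7** *From an instance of $\mathrm{SS}(n,b)$ we can compute, in polynomial time, a depth-two threshold circuit of size $(n+b)^{O(1)}$ with $O((b+\log n)^{21})$ variables that is satisfiable if and only if the instance has a solution.*

*Proof* Put $\eta=1/(16B)$. We first shorten the functions $F_J$ by sampling their Fourier expansions, as in [6].

Since $F_J$ is real and $\|F_J\|_A\le B/2$, it is a combination of sines and cosines whose coefficients have total absolute value at most $B$. So there is a distribution on $(\theta,\kappa)\in\mathbb Z_q\times\mathbb Z_4$ with
$$F_J(a)=B\cdot\mathbb E\cos2\pi(\theta a/q+\kappa/4).$$
Any unused probability is placed on $(0,1)$, which contributes zero. By Hoeffding's inequality and a union bound, for a suitable $\rho=\Theta(B^5)$ there are $\rho$ pairs such that
$$G(a)=\frac B\rho\sum_{l=1}^\rho\cos2\pi\Big(\frac{\theta_la}q+\frac{\kappa_l}4\Big)\tag{5}$$
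is within $\eta$ of $F_J$ at every $a_i$.

Next we reduce the error. Let $D$ be least with $B^D\ge40n^2B$, and let
$$p(z)=\sum_{j=D}^{2D-1}\binom{2D-1}jz^j(1-z)^{2D-1-j}.$$
We have $p(z)+p(1-z)=1$, and $|p(z)|\le(8|z|)^D$ for $|z|\le1$. Hence, if $z$ is within $2\eta=1/(8B)$ of a bit, then $p(z)$ is within $B^{-D}$ of that bit.

Let $L=O(B^{15})$ be the bound on the number of intervals in Theorem 6. The Boolean variables of our circuit encode, in binary:

- for each $s\in[L]$, two endpoints $\mathrm{lo}_s,\mathrm{hi}_s$, and $\rho$ pairs $(\theta,\kappa)$ that define a function $G_s$ as in (5);
- carries $c_1,\dots,c_{B-1}$.

Endpoints and carries have $\lceil\log(n+1)\rceil$ bits each, and we set $c_0=c_B=0$. The number of variables is $O(L\rho B)=O(B^{21})$.

Write $a_{i,j}$ and $t_j$ for the $j$-th bits of $a_i$ and $t$. Define the real-valued functions
$$z_i=\sum_{s=1}^L[\![\mathrm{lo}_s\le i\le\mathrm{hi}_s]\!]\;p(G_s(a_i)),$$
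$$E=64n^2\sum_{i=1}^nz_i^2(1-z_i)^2+16\sum_{j=0}^{B-1}\Big(\sum_{i=1}^na_{i,j}z_i+c_j-2c_{j+1}-t_j\Big)^2.$$

**Claim 6** If the instance has a solution, some assignment gives $E\le1/4$. If some assignment gives $E\le1$, the instance has a solution.

For the first part, use the intervals of Theorem 6 and the samples above. Make any unused intervals empty, and use the carries of the addition $\sum_{i\in I}a_i=t$. Each $z_i$ is then within $\xi=1/(40n^2B)$ of $[\![i\in I]\!]$. Therefore $E\le256n^3\xi^2+16Bn^2\xi^2<1/4$.

For the second part, $E\le1$ gives $|z_i(1-z_i)|\le1/(8n)$. So $z_i$ is within $1/(4n)$ of a bit $x_i$. Each bracket in the second sum is at most $1/4$ in absolute value, and replacing every $z_i$ by $x_i$ changes it by at most $1/4$. After the replacement it is an integer, so it is zero. Multiplying bracket $j$ by $2^j$ and adding yields $\sum_ia_ix_i=t$. This proves the claim.

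Finally we express $E$ in depth two. For fixed $a_i$, each angle in (5) is a linear form in our Boolean variables. Hence $G_s(a_i)$ is an exponential sum with $2\rho$ terms. The number of terms in $p(G_s(a_i))$ is at most
$$(4\rho+1)^{2D}=B^{O(D)}=(nB)^{O(1)}.$$
Each interval test and each carry depends on $O(\log(n+1))$ variables, so it too expands into polynomially many terms. Thus $E$ is an exponential sum of size $(nB)^{O(1)}$, computable in polynomial time.

Observation 2 gives a ridge sum $R$ of polynomial size with $|R/K-E|\le1/8$. By Claim 6, the instance has a solution exactly when $K-2R\ge0$ for some assignment. Write each table of $R$ as
$$g(y)=g(0)+\sum_{\tau\ge1}\big(g(\tau)-g(\tau-1)\big)[\![y\ge\tau]\!].$$
This turns $[\![K-2R\ge0]\!]$ into a depth-two threshold circuit of polynomial size. □

**Corollary 4** *Let $0<\gamma\le1/21$ and $c=1/(21\gamma)$. Suppose satisfiability of depth-two threshold circuits can be decided in time $2^{O(k^\gamma)}m^{O(1)}$. Then partition can be approximated, and knapsack can be weakly approximated, in polynomial time with ratio $1+2^{-(\log n)^c}$.*

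*Proof* By Theorem 3(1) and (2), it suffices to solve subset-sum instances with $n^{O(1)}$ items and $O((\log n)^c)$ bits. Theorem 7 turns these into circuits of size $n^{O(1)}$ with $k=O((\log n)^{21c})$ variables. For this $k$ we have $2^{O(k^\gamma)}=n^{O(1)}$. □

*Proof of Theorem 2* Statement 3 implies statements 1 and 2 by Corollary 4. Each of statements 1 and 2 gives a weak approximation of partition for every $c$. Convert the circuit into an exponential sum as in the proof of Theorem 1, and apply Corollary 1(2) with $c>\max(1,1/\gamma)$. This gives statement 3. □

## 6 Open Problems

Two questions remain. First, does the converse of Theorem 1 hold for partition? It would suffice to reduce the number of variables in Theorem 7 to $O(b+\log n)$, even at the price of circuit size $2^{o(b)}n^{O(1)}$.

Second, can the word "weakly" be removed from Theorem 2? With a strict capacity the weights cannot be rounded, and the group $\mathbb Z_q$ of Section 5 becomes too large for our argument.
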